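# Iterated Projections for Relative α-Entropy: An Unconditional Lower Bound for α > 1, α ≠ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated forward $\mathscr I_\alpha$-projections on linear families over a finite alphabet are known to converge to the projection on the intersection when $\alpha\le1$. When $\alpha>1$ they still converge, but possibly to another point. It is shown that, for every $\alpha>1$ other than $2$, it is EXPTIME-hard to tell whether the limit equals the projection or is at total variation distance at least $1-\varepsilon$ from it. This holds for three linear families, the uniform prior, and constraint functions with values in $\{-1,0,1\}$. Hence, with no complexity-theoretic assumption, no deterministic polynomial-time algorithm locates the limit to within any fixed distance below $1/2$. For rational $\alpha$, a matching upper bound shows that the problem is EXPTIME-complete. The value $\alpha=2$ must be excluded unless PSPACE = EXPTIME.

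## I. Introduction

Iterative scaling rests on a theorem of Csiszár [1]. On a finite alphabet, the relative entropy projection of a prior on an intersection of linear families can be found by projecting on the families one at a time, in cyclic order. The outcome of an infinite iteration is thus described by a single convex program. For the uniform prior, this program is entropy maximization.

Kumar and Sundaresan [2] developed the corresponding theory for relative $\alpha$-entropy $\mathscr I_\alpha$, whose minimization generalizes the maximization of Rényi entropy. They extended Csiszár's theorem to $\alpha<1$ [2, Th. 17]. For $\alpha>1$ they showed that subspace transitivity can fail [2, Example 1]. They also noted that the convergence theorem survives if every step satisfies the Pythagorean property with equality.

There are three natural ways in which one might try to improve on this when $\alpha>1$. One could look for an efficient test of whether the iteration finds the projection. One could bound the distance by which it misses. Or one could describe its limit by some other tractable minimization problem. We rule out all three for $\alpha\ne2$.

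- For $\alpha>1$, $\alpha\neq2$, we turn a Turing machine and a time bound $T$, written in binary, into three linear families. Started from the uniform prior, the iteration converges exactly to the Rényi entropy maximizer if the machine never accepts. Its limit is nearly singular to the maximizer if the machine accepts within $T$ steps (Theorem 6).
- For these $\alpha$, no deterministic algorithm running in time $O(2^{|\mathbb X|^{1/4}})$ approximates the limit within a fixed total variation distance below $1/2$ (Corollary 7). Here $\mathbb X$ is the alphabet.
- For rational $\alpha>1$, exponential time suffices to approximate the limit, and for $\alpha=2$ polynomial space suffices (Theorem 8).

Kumar and Sason [3] proved an analog of [2, Th. 17] for Rényi divergence, and Karthik and Sundaresan [4] showed that the two kinds of projection are equivalent. Convergence to *some* common point goes back to Bregman [5]. Active nonnegativity constraints are usually handled by adding Dykstra's corrections, as in [6]. Our subject is the uncorrected iteration of [2].

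Geometric obstructions to variational descriptions are known for cycles of Euclidean projections [7] and for gradient descent [8]. Predicting the simplex method [9] or online gradient descent [10] is PSPACE-hard, which excludes efficient algorithms only under an unproved assumption.

The closest precedent for our method is the work of Balaji et al. [11]. They proved that finite-horizon value iteration is EXPTIME-complete by iterating programs built from sums and maxima. We use that idea, together with the tape encoding of Siegelmann and Sontag [12]. Such a simulation leaves its answer in a doubly exponentially small difference, so by itself it says nothing about approximation. Our two new ingredients are an exact realization of sums and maxima by $\mathscr I_\alpha$-projections, and a pair of projections that repeatedly doubles a small difference. The second works like a parametric amplifier in electronics, and it is where $\alpha\ne2$ is needed.

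Section II recasts the iteration in terms of unnormalized vectors. Section III carries out the simulation. Section IV builds the amplifier and proves the lower bound, and Section V proves the upper bound. Section VI lists some open questions. Two proofs that follow standard lines are in the Appendix.

## II. Iterated Projections for α > 1

Throughout, $\alpha>1$ is fixed and $\mathbb X$ is finite. Constants, including those in $O(\cdot)$, may depend on $\alpha$. Total variation distance $|\cdot|_{TV}$ is normalized to have maximum $1$. We write $[\cdot]_+$ for the coordinatewise positive part.

For $x\in\mathbb R_+^{\mathbb X}$, let $\|x\|=(\sum_j x_j^\alpha)^{1/\alpha}$ and $\theta(x)=(x_j^{\alpha-1})_j$. We call $x_j$ the *value* of the letter $j$, and $x_j^{\alpha-1}$ its *charge*. Relative $\alpha$-entropy is

$$
\mathscr I_\alpha(P,R)=\frac{\alpha}{1-\alpha}\log\frac{\langle P,\theta(R)\rangle}{\|P\|\,\|R\|^{\alpha-1}}. \tag{1}
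$$

A *linear family* is a nonempty set of probability measures of the form $\mathbb L=\{P:AP=0\}$. The rows of $A$ are its constraint functions. The forward $\mathscr I_\alpha$-projection of $R$ on $\mathbb L$ is the minimizer of $\mathscr I_\alpha(\cdot,R)$ over $\mathbb L$.

Let $\mathbb L_0,\dots,\mathbb L_{m-1}$ be linear families with nonempty intersection, and let $R$ have full support. Put $Q_0=R$, and let $Q_{n+1}$ be the projection of $Q_n$ on $\mathbb L_{n\bmod m}$. We write $Q_\infty$ for $\lim_n Q_n$, and $Q$ for the projection of $R$ on the intersection. The iteration is divided into *rounds* $t=0,1,\dots$, and *step $i$* of a round is the projection on $\mathbb L_i$.

It is convenient to drop the normalization. The cone of $\mathbb L$ is $K=\{x\ge0:Ax=0\}$. Define

$$
D(x,y)=\tfrac1\alpha\|x\|^\alpha-\langle x,\theta(y)\rangle+\left(1-\tfrac1\alpha\right)\|y\|^\alpha,
\qquad
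\Pi_Ky=\arg\min_{x\in K}D(x,y).
$$

This is the Bregman divergence of $\|x\|^\alpha/\alpha$. It is continuous and nonnegative, and it vanishes only when $x=y$.

**Lemma 1.** Let $K$ be the cone of $\mathbb L=\{P:AP=0\}$, let $y\ge0$, and let $x=\Pi_Ky$.

a) (*Power law.*) For some vector $\lambda$, we have $\theta(x)=[\theta(y)+A^{\mathsf T}\lambda]_+$.

b) (*Monotonicity.*) For every $z\in K$,
$$D(z,y)\ge D(z,x)+D(x,y),\qquad \langle z,\theta(x)\rangle\ge\langle z,\theta(y)\rangle.$$
Moreover, $\langle x,\theta(y)\rangle=\|x\|^\alpha$ and $\|x\|\le\|y\|$.

c) (*Normalization.*) If $\langle P,\theta(y)\rangle>0$ for some $P\in\mathbb L$, then $x\neq0$. The normalization of $x$ is then the forward $\mathscr I_\alpha$-projection on $\mathbb L$ of the normalization of $y$.

d) (*Convergence.*) Let $K_i$ be the cone of $\mathbb L_i$. Let $x_0$ be a positive multiple of $R$, and put $x_{n+1}=\Pi_{K_{n\bmod m}}x_n$. Then $Q_n$ is the normalization of $x_n$, and $x_n$ converges to a nonzero $x_\infty\in\bigcap_iK_i$.

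*Proof:* See Appendix A. ∎

## III. Exact Computation by Projections

In this section we simulate a Turing machine. The construction is the same for every $\alpha>1$.

Since $D$ is a sum over letters, a projection acts separately on blocks of letters that no equation connects. We use three elementary blocks.

- A letter that occurs in no equation keeps its value.
- A letter is *erased* by the equation $x_j=0$.
- A group of letters is *tied* by requiring their values to be equal. Minimizing over the common value shows that each letter receives the average of the group's charges.

Ties therefore add charges. The next lemma shows how to take a maximum.

**Lemma 2.** Let $G_1,G_2,G_3$ be disjoint groups of $k$ letters each, with total charges $0$, $2g$ and $f$ respectively. Project on the cone in which each $G_i$ is tied at a value $x_i$ and $x_1=x_2+x_3$. Then the new values satisfy

$$
x_1^{\alpha-1}+x_3^{\alpha-1}=\frac{\max\{f,g\}}k.
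$$

*Proof:* Put $\theta_i=x_i^{\alpha-1}$. The optimality conditions in the free variables $x_2,x_3\ge0$ are

$$
k(\theta_1+\theta_2)\ge2g,\qquad k(\theta_1+\theta_3)\ge f.
$$

The first is an equality if $x_2>0$, and the second is an equality if $x_3>0$. Since $\theta_1\ge\theta_2$, we have $k\theta_1\ge g$. Thus $k(\theta_1+\theta_3)\ge\max\{f,g\}$.

For the reverse inequality, $k(\theta_1+\theta_3)$ equals $f$ if $x_3>0$. It equals $g$ if $x_3=0<x_2$, because then $\theta_1=\theta_2$. It equals $0$ if $x_2=x_3=0$. ∎

By a *machine* we mean a deterministic Turing machine with one two-way infinite tape over $\{0,1\}$, initially all zero. At each step it writes a bit and moves, and it never stops. It *accepts* if it enters a designated state. Time bounds $T$ are positive integers.

**Lemma 3.** From a machine $\mathcal M$ with $s$ states, one can compute in polynomial time a dimension $d=O(s)$, a $d\times d$ integer matrix $B$, and a nonnegative integer vector $z^0$, both with entries $O(1)$, such that the sequence

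$$
z(1)=z^0,\qquad z(t+1)=[Bz(t)]_+
$$

has the following properties. If $\mathcal M$ never accepts, then $z_d(t)=0$ for all $t$. If $\mathcal M$ accepts within $T$ steps, then $z_d(t)\ge1$ for some $t\le5T$.

*Proof:* This is a homogeneous form of the simulation in [12]. See Appendix B. ∎

**Proposition 4 (Simulation).** From a machine $\mathcal M$ with $s$ states, one can construct in polynomial time an integer $k=O(s)$, an alphabet of $O(s^2)$ letters including two letters $o_\pm$, and cones $K_0,K_1,K_2$ given by equations with coefficients in $\{-1,0,1\}$. Every letter is erased in one of the cones, and $o_\pm$ occur in no equation of $K_1$.

Start the iteration from the all-ones vector, and let $\sigma(t)=o_+^{\alpha-1}-o_-^{\alpha-1}$ after step $0$ of round $t$. Then:

a) $\sigma(t)\ge0$ for all $t$;

b) if $\mathcal M$ never accepts, then $\sigma(t)=0$ for all $t$;

c) if $\mathcal M$ accepts within $T$ steps, then $\sigma(t)\ge(3k^2)^{-5T}$ for some $t\le5T$.

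These statements remain true if $o_\pm$ are given arbitrary nonnegative values during each step $1$.

*Proof:* We first remove subtraction from Lemma 3. Write $B=B^+-B^-$, where $B^\pm=[\pm B]_+$. Take $2d+1$ registers, consisting of a scalar $r_0$ and two vectors $r^\pm$, all initially $1$. Update them simultaneously by

$$
\begin{aligned}
r_0&\leftarrow0,\\
r^-&\leftarrow B^-r^++B^+r^-,\\
r^+&\leftarrow\max\{B^+r^++B^-r^-+r_0z^0,\ B^-r^++B^+r^-\}.
\end{aligned}
$$

The new value of $r^+-r^-$ is $[B(r^+-r^-)+r_0z^0]_+$. Hence $r^+(t)-r^-(t)=z(t)$ for all $t$, where $z(0)=0$. Each register $j$ has an update of the form $\max\{f_j(r),g_j(r)\}$. Here $f_j$ and $g_j$ are linear forms with nonnegative integer coefficients of size $O(1)$.

Give each register one *carrier* letter and $k-1$ *copy* letters. For each register $j$, form three groups:

- $G_{j3}$ contains as many copies of each register as its coefficient in $f_j$.
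- $G_{j2}$ contains as many copies of each register as its coefficient in $2g_j$.
- $G_{j1}$ contains no copies.

Fill every group up to size $k$ with new *scratch* letters. A suitable $k=O(d)$ allows all groups to be disjoint, gives each group a scratch letter, and leaves an unused copy of each register. Let $o_\pm$ be unused copies of $r_d^\pm$. The cones are as follows.

| Cone | Equations for each register $j$ | Letters erased |
|---|---|---|
| $K_0$ | Tie the carrier of $j$ to its $k-1$ copies. | All scratch letters |
| $K_1$ | Impose the equations of Lemma 2 on $G_{j1},G_{j2},G_{j3}$. | All carriers |
| $K_2$ | Tie the carrier of $j$ to one scratch letter of $G_{j1}$ and one of $G_{j3}$. | All copies |

We claim that, after step $0$ of round $t$, every copy of register $j$ has charge $(3k^2)^{-t}r_j(t)$. This is clear for $t=0$. Suppose it holds for $t$.

At the start of step $1$, the scratch letters have charge zero. By Lemma 2, after this step the two selected scratch letters of register $j$ have total charge $(3k^2)^{-t}r_j(t+1)/k$. Step $2$ gives one third of this to the carrier, which was erased in step $1$. The next step $0$ shares it equally among the carrier and its $k-1$ erased copies. This proves the claim.

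It follows that $\sigma(t)=(3k^2)^{-t}z_d(t)$, and Lemma 3 gives a)–c). A change to $o_\pm$ in step $1$ has no effect, because these letters are erased in step $2$. ∎

## IV. Amplification and the Lower Bound

We now assume that $\alpha\ne2$. For a pair of letters $u_\pm$, define its *imbalance* by

$$e_u=u_+^{\alpha-1}-u_-^{\alpha-1}.$$

Let $\varphi(y)=(1+y)^{\alpha-1}-(1-y)^{\alpha-1}$. The ratio $\varphi(y)/y$ extends to a positive continuous function on $[0,1]$. Hence, for some constant $C$,

$$
C^{-1}y\le\varphi(y)\le Cy,\qquad 0\le y\le1. \tag{2}
$$

Fix a rational number $c>0$ such that

$$
c^{\alpha-2}\ge16C^2. \tag{3}
$$

Thus $c$ is large if $\alpha>2$ and small if $\alpha<2$. This is our only use of $\alpha\neq2$.

The amplifier has two pairs $u_\pm$ and $v_\pm$, and $N$ *supply* letters tied at a common value $p$. For a parameter $\delta>0$, its equations are

$$
u_++u_-=2\delta p,\qquad v_++v_-=2c\delta p,\qquad u_+-u_-=4(v_+-v_-). \tag{4}
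$$

**Lemma 5 (Gain).** There are positive constants $c_1,c_2,c_3$, depending only on $\alpha$, with the following property. Take a vector whose supply letters all equal $p$ and for which $e_u,e_v\ge0$. Project it on the cone given by (4) and the supply ties, and denote the new values by primes. Then:

a) $(N+c_1\delta^\alpha)(p')^{\alpha-1}\ge Np^{\alpha-1}$;

b) $e_u',e_v'\ge0$, and both vanish if $e_u=e_v=0$;

c) if $p'\ge\frac12$, then $e_v'\ge\min\{2e_u,\ c_2\delta^{\alpha-1}\}$;

d) if $\frac12\le p'\le2$ and $e_v'\ge c_2\delta^{\alpha-1}$, then $u_+'-u_-'\ge c_3\delta$.

*Proof:* The vector with supply value $1$, $u_\pm=\delta$ and $v_\pm=c\delta$ lies in the cone. Use it as $z$ in Lemma 1-b), and note that $u_\pm'\le2\delta p'$ and $v_\pm'\le2c\delta p'$. This gives a) with $c_1=2^\alpha(1+c^\alpha)$.

If $p'=0$, the remaining statements are trivial. Otherwise we can write

$$
u_\pm'=\delta p'(1\pm y),\qquad v_\pm'=\delta p'(c\pm y/4),\qquad |y|\le y_*:=\min\{1,4c\}.
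$$

With $p'$ held fixed, the derivative of the objective with respect to $y$ is

$$
\delta p'\left[\left(e_u'+\tfrac14e_v'\right)-\left(e_u+\tfrac14e_v\right)\right].
$$

The first expression in parentheses is an odd, strictly increasing function of $y$. Therefore $y\ge0$, and $y=0$ when $e_u=e_v=0$. This proves b). It also shows that either $y=y_*$ or

$$
e_u'+\tfrac14e_v'=e_u+\tfrac14e_v. \tag{5}
$$

The new imbalances are

$$
e_u'=(\delta p')^{\alpha-1}\varphi(y),\qquad e_v'=(c\delta p')^{\alpha-1}\varphi\!\left(\frac y{4c}\right). \tag{6}
$$

By (2) and (3), we have $e_v'\ge c^{\alpha-2}e_u'/(4C^2)\ge4e_u'$. So (5) implies $e_v'\ge2e_u$. If instead $y=y_*$ and $p'\ge\frac12$, then $e_v'\ge c_2\delta^{\alpha-1}$, where

$$c_2=(c/2)^{\alpha-1}\varphi\big(y_*/(4c)\big).$$

This proves c).

Under the hypotheses of d), equations (2) and (6) give $c_2\le2^{\alpha-1}c^{\alpha-2}Cy/4$. Hence $y$ is at least a positive constant $c_3$, and $u_+'-u_-'=2\delta p'y\ge c_3\delta$. ∎

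We can now state the main result.

**Theorem 6.** Fix a real number $\alpha>1$ with $\alpha\ne2$. There is a polynomial-time algorithm that takes a machine $\mathcal M$, an integer $T$ in binary, and an integer $1/\varepsilon$ in unary. It outputs an alphabet, three linear families with nonempty intersection, and the forward $\mathscr I_\alpha$-projection $Q$ of the uniform prior on that intersection. All constraint functions take values in $\{-1,0,1\}$. The iteration started from the uniform prior satisfies the following.

(a) If $\mathcal M$ never accepts, then $Q_\infty=Q$.

(b) If $\mathcal M$ accepts within $T$ steps, then $|Q_\infty-Q|_{TV}\ge1-\varepsilon$.

For fixed $\varepsilon$ and a machine with $s$ states, the alphabet has $O(s^2\log(2sT))$ letters.

*Remark 1.* The simulation feeds its imbalance $\sigma(t)$ into the amplifier. If this is always zero, the amplifier stays exactly symmetric. Otherwise its imbalance doubles in each round until it saturates. The amplifier then slowly raises the value of a pair of letters that survives in the limit.

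*Proof:* We first allow rational coefficients, and remove them at the end.

*Construction.* To the alphabet of Proposition 4, add three pairs $u_\pm,v_\pm,a_\pm$, together with $N$ supply letters and $H$ *idle* letters. The supply letters are tied in all three cones. The idle letters occur in no equation. Put $W=H^2$, and extend the cones as follows.

- To $K_0$, add (4) with $u$ and $v$ interchanged.
- To $K_1$, add the ties $u_+=o_+$ and $u_-=o_-$, and the equation
$$v_+-v_-=\frac\delta W(a_+-a_-). \tag{7}$$
- To $K_2$, add (4).

The parameters are chosen in the following order, with $C_1,C_2,C_3$ sufficiently large integer constants. First, $H=C_1/\varepsilon$. Next, $N$ is the larger of $C_2W^{\lceil\alpha\rceil}$ and the number of non-supply letters. Finally, $\delta=(2kT)^{-C_3}$.

We start from the all-ones vector. The new equations affect the simulation only by changing $o_\pm$ in step $1$, so Proposition 4 applies.

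*The projection $Q$.* In $K_0\cap K_1\cap K_2$, every letter of the simulation has value zero. This forces $u_\pm=0$, then $p=0$ and $v_\pm=0$, and finally $a_+=a_-$. No other restriction remains. Since $Q$ maximizes Rényi entropy, it is uniform on the $H+2$ letters consisting of $a_\pm$ and the idle letters.

*Signs.* We claim that $e_u,e_v,e_a$ are always nonnegative. They start at zero. Steps $0$ and $2$ do not change $a_\pm$, and they preserve the claim by Lemma 5-b).

In step $1$ of round $t$, the ties replace $e_u$ by $(e_u+\sigma(t))/2$. By Lemma 1-a), the block (7) changes according to

$$
(v_\pm')^{\alpha-1}=[v_\pm^{\alpha-1}\mp\lambda]_+,
\qquad
(a_\pm')^{\alpha-1}=\left[a_\pm^{\alpha-1}\pm\frac{\delta\lambda}W\right]_+ \tag{8}
$$

for some real $\lambda$. If $\lambda\le0$, then $e_v'\ge0$. If $\lambda\ge0$, then $e_a'\ge0$. By (7), these two imbalances have the same sign, and the claim follows.

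*Proof of (a).* Here $\sigma(t)=0$ for all $t$. If the three imbalances vanish, Lemma 5-b) shows that steps $0$ and $2$ keep them zero. So does step $1$, because (7) already holds and its block does not move. By induction, $a_\pm=1$ at all times. The idle letters also stay at $1$. Since $x_\infty$ lies in all three cones, we get $Q_\infty=Q$.

*Proof of (b): the supply.* Lemma 1-b) gives $Np^\alpha\le|\mathbb X|\le2N$, so $p\le2$ at all times. Step $1$ does not change $p$. Applying Lemma 5-a) twice per round, we see that after at most $t$ rounds,

$$p^{\alpha-1}\ge\exp(-2tc_1\delta^\alpha/N).$$

Consequently $p\ge\frac12$ throughout rounds $0,\dots,T_1-1$, where

$$
T_1=\lfloor c_4N\delta^{-\alpha}\rfloor,\qquad c_4=\frac{(\alpha-1)\ln2}{2c_1}.
$$

Put $T_0=5T(1+\lceil\log_2(3k^2)\rceil)$. For large enough $C_3$, we have $c_2\delta^{\alpha-1}\le1$ and $T_1\ge2T_0$. In particular,

$$
T_1-T_0\ge\tfrac14c_4N\delta^{-\alpha}. \tag{9}
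$$

*Saturation.* Let $e(t)$ be the value of $e_u$ after step $0$ of round $t$. Step $1$ replaces it by $(e(t)+\sigma(t))/2$. Apply Lemma 5-c) to step $2$, and then, with the pairs interchanged, to the next step $0$. This gives

$$
e(t+1)\ge\min\{2(e(t)+\sigma(t)),\ c_2\delta^{\alpha-1}\},\qquad t+1<T_1.
$$

By Proposition 4-c) and the choice of $T_0$, it follows that $e(t)\ge c_2\delta^{\alpha-1}$ whenever $T_0\le t<T_1$. In each of these rounds, Lemma 5-d) and the equations of $K_0$ show that step $1$ begins with

$$
v_+-v_-\ge c_3\delta,\qquad 0\le v_\pm\le4\delta. \tag{10}
$$

*Growth of $a_+$.* We claim that $a_+>c_3W/2$ at some time. Suppose not. Then (7) gives $v_+'-v_-'\le c_3\delta/2$ after every step $1$.

Consider a round with $T_0\le t<T_1$. By (10), the difference $v_+-v_-$ falls by at least $c_3\delta/2$ in step $1$. Thus $\lambda>0$ in (8), and

$$v_-\le v_-'\le v_+'\le v_+\le4\delta.$$

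One of the two values moves by at least $c_3\delta/4$, and by (8) its charge changes by at most $\lambda$. Hence $\lambda\ge c_5\delta^{\alpha-1}$, where

$$
c_5=\min\left\{|\xi^{\alpha-1}-\eta^{\alpha-1}|:\ \xi,\eta\in[0,4],\ |\xi-\eta|\ge c_3/4\right\}>0.
$$

By (8), the charge of $a_+$ rises by at least $c_5\delta^\alpha/W$ in this round. By (9), the total rise over these rounds is at least $c_4c_5N/(4W)$. For large enough $C_2$, this exceeds $(c_3W/2)^{\alpha-1}$, a contradiction.

The indicator of $\{a_+,a_-\}$ lies in all three cones. By Lemma 1-b), the sum $a_+^{\alpha-1}+a_-^{\alpha-1}$ therefore never decreases. In the limit, $a_+=a_-\ge c_6W$ for a constant $c_6>0$, while the idle letters still have value $1$.

The idle letters thus have total mass at most $1/(2c_6H)$ under $Q_\infty$. They have mass at least $1-2/H$ under $Q$. For large enough $C_1$, this proves (b).

*Reduction to coefficients in $\{-1,0,1\}$.* Clear denominators, so that all coefficients are integers of absolute value below $2^{h+1}$, where $h=O(\log(2sT/\varepsilon))$. Replace $\mathbb X$ by $\mathbb X\times\{0,\dots,h\}\times\{0,1\}$. In all three families, impose

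$$
\tilde P(x,j,0)=\tilde P(x,j,1)\quad(j\le h),
$$
$$
\tilde P(x,j,0)=\tilde P(x,j+1,0)+\tilde P(x,j+1,1)\quad(j<h).
$$

These equations say that $\tilde P=P\otimes\Gamma$ for some $P$, where $\Gamma(j,i)\propto2^{-j}$.

Expand each original constraint function as $f(x)=\sum_jf_j(x)2^{h-j}$ with $f_j(x)\in\{-1,0,1\}$. Replace its equation by $\sum_{x,j}f_j(x)\tilde P(x,j,0)=0$. The new families are then $\{P\otimes\Gamma:P\in\mathbb L_i\}$.

By (1), $\mathscr I_\alpha$ is additive over products. So, starting from the uniform prior, the new iterates are $Q_n\otimes\Gamma$ for $n\ge1$, and the new projection is $Q\otimes\Gamma$. Total variation distances are unchanged. The size bound follows from Proposition 4 and the choice of parameters. ∎

*Remark 2.* For $P$ in the intersection, (1) and Lemma 1-b) give

$$
\mathscr I_\alpha(P,Q_n)-\mathscr I_\alpha(P,Q_{n+1})-\mathscr I_\alpha(Q_{n+1},Q_n)
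=\frac\alpha{\alpha-1}\log\frac{\langle P,\theta(x_{n+1})\rangle}{\langle P,\theta(x_n)\rangle}.
$$

In case (a), the right-hand side always vanishes. In case (b), it is positive for $P=Q$ and some $n$. A test for the Pythagorean equality hypothesis in the remark after [2, Th. 17] would therefore also separate the two cases.

**Corollary 7 (Unconditional lower bound).** Fix $\alpha>1$ with $\alpha\ne2$, and fix $0<\eta<\frac12$. Consider instances with the uniform prior and three intersecting linear families, each given by at most $|\mathbb X|$ functions with values in $\{-1,0,1\}$. No deterministic algorithm running in time $O(2^{|\mathbb X|^{1/4}})$ does either of the following on all such instances:

- decide whether $Q_\infty=Q$;
- output a probability measure within total variation distance $\eta$ of $Q_\infty$.

*Proof:* By the time hierarchy theorem [13], some language is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. Given a word of length $n$, form a machine with $O(n)$ states that writes the word on its tape and runs the decider. This machine either accepts within $T=2^{O(n)}$ steps or never accepts.

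Apply Theorem 6 with a fixed $\varepsilon<1-2\eta$, and discard linearly dependent equations. The alphabet has $O(n^3)$ letters, and $Q$ is known. An $\eta$-approximation to $Q_\infty$ is within $\eta$ of $Q$ in case (a), and farther than $\eta$ from $Q$ in case (b). Either algorithm would therefore decide the language in time $2^{O(n^{3/4})}$, a contradiction. ∎

## V. A Matching Upper Bound

In this section, an *instance* consists of any number of linear families with rational constraint functions and nonempty intersection, together with a rational prior of full support. Let $S$ be its length in bits.

**Theorem 8.** Fix a rational $\alpha>1$. The limit $Q_\infty$ can be computed to total variation accuracy $2^{-b}$ in time $2^{\mathrm{poly}(S+b)}$. If $\alpha=2$, space $\mathrm{poly}(S+b)$ suffices.

*Proof:* We may assume that the constraint matrices have integer entries. Take $x_0=R$. All iterates lie in $[0,1]^{\mathbb X}$, because $\|x_n\|\le\|R\|\le1$.

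For $P$ in the intersection, $\langle P,\theta(x_\infty)\rangle\ge\langle P,\theta(R)\rangle$. So some coordinate of $x_\infty$ is at least $\min_jR(j)$. It therefore suffices to approximate $x_\infty$ to $\mathrm{poly}(S+b)$ bits.

*Number of steps.* Put $\gamma=\max\{\alpha,2\}$. The $j$th term of $D(x,y)$ is $\int_{y_j}^{x_j}(\tau^{\alpha-1}-y_j^{\alpha-1})\,d\tau$. Hence, on $[0,1]^{\mathbb X}$ and for a constant $c_7>0$,

$$
c_7\|x-y\|_\infty^\gamma\le D(x,y)\le|\mathbb X|\,\|x-y\|_\infty. \tag{11}
$$

Lemma 1-b) gives $\sum_nD(x_{n+1},x_n)\le D(0,x_0)\le1$. One of the first $J$ rounds therefore contributes at most $1/J$ to this sum. The iterate at the start of that round is within $m(c_7J)^{-1/\gamma}$ of every $K_i$.

Hoffman's bound [14] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. For integer data, Cramer's rule bounds this constant by $2^{\mathrm{poly}(S)}$. So that iterate is within $2^{\mathrm{poly}(S)}J^{-1/\gamma}$ of some $z\in\bigcap_iK_i$. Since $D(z,x_n)$ is nonincreasing, (11) yields

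$$
\|x_{mJ}-x_\infty\|_\infty\le2^{\mathrm{poly}(S)}J^{-1/\gamma^2}.
$$

Thus $n_*=2^{\mathrm{poly}(S+b)}$ steps suffice.

*Stability of one step.* We show that the map $\theta(y)\mapsto\theta(\Pi_Ky)$ has a Lipschitz constant $\Lambda\le2^{\mathrm{poly}(S)}$. Take two inputs, and let $\Delta$ denote the difference between corresponding quantities. As in Lemma 1-a), write $w=\theta(y)+A^{\mathsf T}\lambda$, so that $x=[w]_+^{1/(\alpha-1)}$.

Let $I=\{j:\Delta x_j\neq0\}$. Outside $I$, the output charges agree. On $I$, they differ by at most $|\Delta w_j|$, and $\Delta x_I=E\,\Delta w_I$ for a positive diagonal matrix $E$.

Let $F$ consist of a maximal independent set of rows of the column submatrix $A_I$. If there are none, then $\Delta w_I=\Delta\theta(y)_I$. Otherwise $FE\,\Delta w_I=0$, and $\Delta w_I-\Delta\theta(y)_I$ lies in the range of $F^{\mathsf T}$. Hence

$$
\Delta w_I=\left(\mathrm{Id}-F^{\mathsf T}(FEF^{\mathsf T})^{-1}FE\right)\Delta\theta(y)_I.
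$$

For any vector $q$, the weighted least squares solution $(FEF^{\mathsf T})^{-1}FEq$ is a convex combination of the vectors $(F_V^{\mathsf T})^{-1}q_V$, where $F_V$ ranges over the invertible square column submatrices of $F$ [15]. Cramer's rule now gives the claimed bound, uniformly in $E$.

*Simulation.* Given rational charges in $[0,1]^{\mathbb X}$, one projection minimizes an explicit convex function over the rational polytope $K\cap[0,|\mathbb X|]^{\mathbb X}$. The ellipsoid method [16], applied in the affine hull, finds a feasible point within $2^{-\ell}$ of the optimal value in time $\mathrm{poly}(S+\ell)$, for charges of $O(\ell)$ bits. By Lemma 1-b) and a rescaling of (11), this determines the new charges to $\Omega(\ell)-O(\log|\mathbb X|)$ bits.

After each step, round the charges and clip them to $[0,1]$. An error of $\rho$ per step accumulates to at most $n_*\Lambda^{n_*}\rho$. So $2^{\mathrm{poly}(S+b)}$ bits of precision suffice, which gives the time bound.

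When $\alpha=2$, the projections are Euclidean and hence nonexpansive. We may then take $\Lambda=1$ in the Euclidean norm. Polynomially many bits suffice for both the iterate and the step counter. ∎

**Corollary 9.** Consider the problem of deciding whether $|Q_\infty-Q|_{TV}\le\frac14$ or $|Q_\infty-Q|_{TV}\ge\frac34$, given that one of the two holds. It is EXPTIME-complete for each rational $\alpha\in(1,2)\cup(2,\infty)$. It is in PSPACE for $\alpha=2$.

*Proof:* For a language in EXPTIME and an input word, form the machine that writes the word and runs the decider. Apply Theorem 6 with $T=2^{\mathrm{poly}(n)}$ and $\varepsilon=\frac14$. This proves hardness. For the upper bounds, Theorem 8 approximates $Q_\infty$. Applied to the intersection as a single family, it also approximates $Q$. ∎

For $\alpha\le1$, the first alternative always holds, by [1] and [2, Th. 17].

## VI. Concluding Remarks

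1. The lower bound concerns the limit of the iteration. By Lemma 1-c), the projection $Q$ itself is given by one convex program for every $\alpha>1$.

2. The simulation uses three families because each letter is written, read and erased in separate steps. The gain of Lemma 5 needs only two. Is the problem in Corollary 9 EXPTIME-hard for two families?

3. Our families force some letters to have probability zero, as [2, Th. 17] permits. Does the lower bound persist when the intersection must contain a measure of full support? Does it persist when the families prescribe marginals on a product alphabet?

## Appendix

### A. Proof of Lemma 1

a) The objective is differentiable, strictly convex and coercive, and the constraints are linear. The Karush–Kuhn–Tucker conditions give $\theta(x)=\theta(y)+A^{\mathsf T}\lambda+\nu$, with $\nu\ge0$ and $\nu_jx_j=0$. This is the stated formula.

b) Optimality gives $\langle z-x,\theta(x)-\theta(y)\rangle\ge0$ for all $z\in K$. The left-hand side equals $D(z,y)-D(z,x)-D(x,y)$, which proves the first inequality. Replacing $z$ by $x+z$ proves the second. Taking $z=0$ and $z=2x$ gives $\langle x,\theta(y)\rangle=\|x\|^\alpha$. The first inequality with $z=0$ gives $\|x\|\le\|y\|$.

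c) For $P\in\mathbb L$,

$$
\min_{\tau\ge0}D(\tau P,y)=\left(1-\frac1\alpha\right)\left[\|y\|^\alpha-\left(\frac{\langle P,\theta(y)\rangle}{\|P\|}\right)^{\alpha/(\alpha-1)}\right].
$$

The minimizing $\tau$ is positive when $\langle P,\theta(y)\rangle>0$. By (1), both minimization problems amount to maximizing $\langle P,\theta(y)\rangle/\|P\|$.

d) For $P\in\bigcap_i\mathbb L_i$, part b) gives $\langle P,\theta(x_n)\rangle\ge\langle P,\theta(x_0)\rangle>0$. Thus c) applies at every step, and $0$ is not a cluster point.

The sequence is bounded, and $\sum_nD(x_{n+1},x_n)\le D(0,x_0)$. Hence $x_{n+1}-x_n\to0$, and any cluster point $z$ lies in every $K_i$. The sequence $D(z,x_n)$ is nonincreasing and tends to zero along a subsequence. Therefore $x_n\to z$. ∎

### B. Proof of Lemma 3

Following [12], encode a bit sequence $w_1w_2\cdots$ by $\sum_i(2w_i+1)4^{-i}$. This number lies in $[\frac13,\frac12]$ if $w_1=0$, and in $[\frac56,1]$ if $w_1=1$. The first bit of a code $\xi$ is therefore $[4\xi-2]_+-[4\xi-3]_+$.

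Let $\xi$ encode the tape to the left of the head, read outward. Let $\eta$ encode the rest, starting at the scanned cell. Initially $\xi=\eta=\frac13$.

A *case* $\kappa$ specifies the state and the first bits $b'$ of $\xi$ and $b$ of $\eta$. If the machine writes $w$ in this case, the new codes are

$$
(\xi_\kappa,\eta_\kappa)=
\begin{cases}
\left(\dfrac{\xi+2w+1}4,\ \ 4\eta-2b-1\right)&\text{for a right move},\\[3mm]
\left(4\xi-2b'-1,\ \ \dfrac{\eta+(w-b)/2+2b'+1}4\right)&\text{for a left move}.
\end{cases}
$$

These affine expressions are at most $3$, whether or not $\kappa$ is the current case. One step of the machine is computed by four layers of nonnegative numbers.

- Layer 0 holds $\xi$, $\eta$, and the indicator of each state.
- Layer 1 holds these numbers, together with $[4\xi-2]_+$, $[4\xi-3]_+$, $[4\eta-2]_+$ and $[4\eta-3]_+$.
- Layer 2 holds $\xi$, $\eta$, and the indicator $\chi_\kappa$ of each case. Here $\chi_\kappa=[i_1+i_2+i_3-2]_+$, where $i_1,i_2,i_3$ indicate agreement with the state and the two bits of $\kappa$.
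- Layer 3 holds $\chi_\kappa$, $[\xi_\kappa+3\chi_\kappa-3]_+$ and $[\eta_\kappa+3\chi_\kappa-3]_+$ for each $\kappa$.

In layer 3, only the entries for the current case are nonzero. Sums of entries of layer 3 therefore give layer 0 for the next configuration.

Add to each layer a coordinate that carries the constant $1$, copied from the preceding layer. Every coordinate is then the positive part of a homogeneous linear form in the preceding layer, with bounded coefficients in $\frac18\mathbb Z$.

Place the initial configuration in layer 0, and set the other layers, including their constant coordinates, to zero. Update all layers simultaneously. A zero layer produces a zero layer. If the initial time is $1$, layer 0 holds the configuration after $\tau$ steps at time $4\tau+1$, and it is zero at all other times.

Finally, multiply the matrix by $8$ and the initial vector by $3$. This gives integer data $B$ and $z^0$, and it multiplies each vector of the sequence by a positive scalar. Let coordinate $d$ be the indicator of the accepting state in layer 0. Since $4T+1\le5T$, the lemma follows. ∎
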